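# The Cube-Root Price of Making Arrival Time Irrelevant

Claude

*Autonomous unpublished manuscript*

## Abstract

A program must accept or reject $n$ applicants as they arrive and can never exceed its budget. We determine the welfare it must give up to make each applicant's treatment probability independent of when she arrives. When gains per unit of cost have a positive density at the cutoff, the smallest loss is asymptotic to an explicit multiple of $n^{1/3}$. The constant involves the first zero of the Airy function. The lower bound covers every online rule, and a *graded magician* attains it without knowing the arrival order. By comparison, the exact budget alone costs $O(\log n)$, while giving all eligible applicants one common probability costs $\Theta(\sqrt n)$. Treatment costs may differ across applicants. We extend the cube-root rate to several simultaneous budgets and bound the additional loss from estimating treatment effects.

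**Keywords:** treatment choice; capacity constraints; time-independent fairness; online allocation; multisecretary problem.

## 1 Introduction

Policy learning under scarcity usually constrains expected spending (Bhattacharya and Dupas, 2012; Sun, 2026). A program that decides on applicants one at a time must also keep realized spending within its budget. It can do so cheaply by revising its admission cutoff as money is spent. The revisions fall mostly on late applicants, however, so two identical people can have different chances of treatment because of their application dates.

Ikegami (2026) rules this out through *arrival neutrality*, under which all eligible applicants share one treatment probability in every order. He implements the requirement with the magician of Alaei (2014) and bounds the relative welfare loss by roughly $k^{-1/2}$ for a program with $k$ slots. His theory leaves open how much of this loss is due to neutrality. He also asks how to handle unequal costs and several resources.

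Arrival neutrality combines two demands. The first is that a given applicant's chance should not depend on when she applies. The second is that different eligible applicants should have the same chance. Only the first concerns arrival time, and we call it *time neutrality*. We find the price of each demand. With $n$ applicants, a budget proportional to $n$, and a positive density of gains at the cutoff, the losses relative to the expected-budget optimum are as follows.

| Requirement | Smallest welfare loss |
|---|---|
| Exact budget | $O(\log n)$ |
| Exact budget and time neutrality | $(1+o(1))\,\zeta\left(\dfrac{\lambda^2}{2}\sum_s\dfrac{n_sv_s^2}{f_s}\right)^{1/3}$ |
| Exact budget and arrival neutrality | $\Theta(\sqrt n)$ |

Here $-\zeta=-2.3381\ldots$ is the first zero of the Airy function and $\lambda$ is the shadow price of the budget. In population $s$, $n_s$ is the number of applicants, $v_s$ is the variance of spending per applicant, and $f_s$ is the cost-weighted density at the cutoff. The middle row is our main result.

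The exponent has a simple explanation. A program that leaves $b$ unspent on average must correct spending errors of size $b$. Such errors build up over $b^2$ arrivals, so the cutoff faced by the last $b^2$ applicants must vary by about $1/b$. Time neutrality forces all $n$ applicants to face this variation, at a cost of order $1/b^2$ each. The total $b+n/b^2$ is smallest when $b$ is of order $n^{1/3}$.

Section 2 states the model and splits the welfare loss into unspent budget and misallocation. Section 3 introduces the graded magician, which chooses its cutoff from the percentile of past spending. It also bounds, from above and below, the budget that time neutrality leaves unspent. Section 4 derives the table and gives the rates under a general margin condition. Section 5 treats several budgets, and Section 6 treats estimated effects.

**Related literature.** Time neutrality is the time-independent fairness of Arsenis and Kleinberg (2022). They characterize it for one slot and prove constant-factor guarantees. Buchbinder et al. (2014) impose a related condition in the secretary problem, and Lechowicz et al. (2023) study it for knapsacks with adversarial values. Chen et al. (2021) bound cumulative unfairness over time without requiring equal probabilities. We know of no earlier determination of the large-budget price of exact time neutrality.

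Our rule generalizes the magicians of Alaei (2014) and Alaei et al. (2013). Those schemes, the optimal scheme of Jiang et al. (2025), and the stationary schemes of Aminian et al. (2026) scale an ex ante allocation by a common factor. With $k$ slots, they lose a fraction of order $k^{-1/2}$. We take the use of stop-loss functions from Ikegami (2026, Appendix B). Logarithmic losses without a fairness constraint are well known (Lueker, 1998; Jasin, 2014; Bray, 2019), and the first row of the table uses the standard argument.

The exponent $1/3$ has appeared in steady-state pricing. Kim and Randhawa (2018) obtain it for queues through a drift-control problem of the same type as our limiting problem. Balseiro et al. (2025) obtain the family of exponents in Theorem 2(ii), up to logarithms, for stock-dependent pricing of reusable resources. Our problem has a finite horizon and no replenishment, and its rules may depend on the whole history. The new step is to show that time neutrality alone forces such a problem to pay the steady-state price.

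## 2 Setting

We use the model of Ikegami (2026) with a known composition of applicants. We allow unequal costs and place no restriction on eligibility rules. Proofs for this section are in Appendix A.

### 2.1 Applicants and rules

Applicant $i\in\{1,\dots,n\}$ comes from an observed environment $s_i\in\{1,\dots,S\}$ and has covariates $X_i$. Treating her costs $c_{s_i}(X_i)\in[0,1]$ and has conditional average effect $\tau_{s_i}(X_i)\in[-1,1]$. The budget is $k=\kappa n$.

**Assumption 1 (Arrivals).** (i) Environment $s$ sends a known number $n_s=\rho_sn$ of applicants, where $\rho_s>0$. The order $\sigma=(s_1,\dots,s_n)$ is fixed in advance, arbitrary, and unknown to the planner. (ii) Given $\sigma$, applicants are independent and $X_i\sim P_{s_i}$. (iii) The planner knows $P_s$ and $c_s$.

The effects $\tau_s$ are known until Section 6. Limits are taken as $n\to\infty$ with all other primitives fixed. Unspecified constants, written $C$, depend only on those primitives. We write $\mathbb E_s$ for expectation under $P_s$ and drop the subscript $s$ inside it.

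An *online rule* chooses $A_i\in\{0,1\}$ using $(s_j,X_j)_{j\le i}$ and independent randomization. It is *feasible* if $\sum_iA_ic_{s_i}(X_i)\le k$ on every realization. Its welfare is
$$V=\min_\sigma\mathbb E\Big[\sum_iA_i\tau_{s_i}(X_i)\,\Big|\,\sigma\Big].$$

### 2.2 Two notions of neutrality

A *policy* is a measurable function from covariates to $[0,1]$. A *schedule* $\pi=(\pi_s)$ consists of one policy for each environment.

**Definition 1.** A rule is *time-neutral with schedule $\pi$* if, for every order $\sigma$, every position $i$, and almost every $x$,
$$\mathbb P(A_i=1\mid X_i=x;\sigma)=\pi_{s_i}(x).$$
It is *arrival-neutral* if, in addition, $\pi_s=\gamma h_s$ for one constant $\gamma\in[0,1]$ and some $\{0,1\}$-valued functions $h_s$.

Let $V^{\rm exp}$ be the supremum of welfare when the budget need only hold in expectation in each order. Let $V^{\rm cap}$, $V^{\rm TN}$ and $V^{\rm AN}$ be the suprema over feasible rules, feasible time-neutral rules, and feasible arrival-neutral rules. Then
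$$V^{\rm exp}\ge V^{\rm cap}\ge V^{\rm TN}\ge V^{\rm AN}.$$

### 2.3 Welfare accounting

Let $M_s(\theta)=\mathbb E_s[c\,\mathbf 1\{\tau>\theta c\}]$ be expected spending per applicant at cutoff $\theta$.

**Assumption 2 (Margin).** There are $\lambda>0$, $\alpha>0$ and $f_s>0$ such that $\sum_s\rho_sM_s(\lambda)=\kappa$ and, for every $s$,
$$|M_s(\lambda+t)-M_s(\lambda)|\sim f_s|t|^\alpha\qquad\text{as }t\to0 .$$

The leading case is $\alpha=1$. With unit costs, it holds when $\tau_s(X)$ has a density that is continuous and positive at $\lambda$. Write
$$h_s^*=\mathbf 1\{\tau_s>\lambda c_s\},\qquad m_s=M_s(\lambda),\qquad v_s=\operatorname{Var}_s(ch^*),\qquad p=1+1/\alpha .$$
Assumption 2 implies $0<m_s<\mathbb E_sc$ and $v_s>0$. We measure the distance of a policy $a$ from $h_s^*$ in welfare and in spending:
$$\ell_s(a)=\mathbb E_s[(\tau-\lambda c)(h^*-a)]\ge0,\qquad \nu_s(a)=\mathbb E_s[c\,|a-h^*|].$$
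The *reserve* of a schedule is its expected unspent budget, $R(\pi)=k-\sum_sn_s\mathbb E_s[c\pi]$.

**Lemma 1 (Welfare accounting).** *We have $V^{\rm exp}=\sum_sn_s\mathbb E_s[\tau h^*]$. Every time-neutral rule with schedule $\pi$ satisfies*
$$V^{\rm exp}-V=\lambda R(\pi)+\sum_sn_s\ell_s(\pi_s).\tag{1}$$

The planner wants both terms to be small. The next section shows how feasibility links them.

## 3 The graded magician

Alaei's magician opens a gate when past spending is low and closes it when past spending is high. We replace these two actions with a continuum of policies. Proofs are in Appendix B.

### 3.1 Construction

A *menu* is a jointly measurable family of policies $a_s^u$, indexed by $s$ and $u\in(0,1)$. It defines a *reference process* $W_i$ of provisional spending, with $W_1=0$.

Before applicant $i$ arrives, the planner can compute the law of $W_i$ from $s_1,\dots,s_{i-1}$. If $W_i$ takes the value $x$, she draws an independent uniform variable $\omega_i$ and sets
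$$U_i=\mathbb P(W_i>x)+\omega_i\,\mathbb P(W_i=x).$$
This rank is uniform on $(0,1)$ and independent of $X_i$. For every $x$,
$$\{W_i>x\}=\{U_i<\mathbb P(W_i>x)\}\quad\text{almost surely}.\tag{2}$$
The provisional decision $\tilde A_i$ equals one with probability $a_{s_i}^{U_i}(X_i)$, and $W_{i+1}=W_i+\tilde A_ic_{s_i}(X_i)$. Because $U_i$ is uniform, provisional decisions are time-neutral with schedule $\tilde\pi_s=\int_0^1a_s^u\,du$.

It remains to enforce the budget. Call $\eta$ an *overflow bound* if $\mathbb P(W_i>k-1)\le\eta$ for every position and order.

**Definition 2 (Graded magician).** Given a menu and an overflow bound $\eta$, treat applicant $i$ with covariates $x$ if $\tilde A_i=1$, $W_i\le k-1$, and an independent coin succeeds. The coin's success probability is
$$\frac{(\tilde\pi_{s_i}(x)-\eta)_+}{\mathbb P(\tilde A_i=1,\ W_i\le k-1\mid X_i=x)},\qquad\text{with }0/0=0 .$$

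**Lemma 2 (Exactness).** *The graded magician is feasible and time-neutral with schedule $(\tilde\pi-\eta)_+$. Its welfare satisfies*
$$V^{\rm exp}-V\le\lambda R(\tilde\pi)+\sum_sn_s\int_0^1\ell_s(a_s^u)\,du+n\eta.\tag{3}$$

With unit costs, acting on the rank of past spending loses nothing, even in a small program. The next result extends the one-slot characterization of Arsenis and Kleinberg (2022) and the optimality results of Jiang et al. (2025) and Ikegami (2026).

**Proposition 1 (Implementable schedules).** *Let $c_s\equiv1$ and let $k$ be an integer. A feasible time-neutral rule with schedule $\pi$ exists if and only if the reference process of the menu $a_s^u=\mathbf 1\{\pi_s>1-u\}$ satisfies $W_{n+1}\le k$ almost surely in every order.*

### 3.2 Sufficient and necessary reserves

A *profile* is a continuous concave function $\Phi$ on $[0,1]$ that vanishes at both endpoints and is not identically zero. We use $\Phi(u)$ to measure how much spending is withheld on the fraction $u$ of histories with the highest past spending. Define
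$$\mathcal R(\Phi)=\int_0^1\frac{1-u}{\Phi(u)}\,du .$$
Informally, the next two propositions say that the reserve required by a profile $\Phi$ is $(v_s/2)\mathcal R(\Phi)$.

For the first, fix a profile with $\mathcal R(\Phi)=1$. Fix also a sequence $b=b_n\le\sqrt n$ with $b/\log^2n\to\infty$. Set
$$\Phi_n(u)=\frac1b\min\{\Phi(u),\sqrt b\,u,\sqrt b\,(1-u)\},\qquad R_n=b+\sqrt b\,(2\log n+1)+2 .\tag{4}$$
Then $R_n\sim b$ and $|\Phi_n'|\le b^{-1/2}$.

**Proposition 2 (Sufficient reserve).** *Fix $\delta>0$. Let $y_s\in[0,1]$ and $\beta_s>0$, with $\sum_sn_sy_s\le k-R_n$. Suppose that, in every order, $\xi_i=W_{i+1}-W_i-y_{s_i}$ satisfies*
$$\mathbb E[\xi_i\mid W_i,U_i]=-\beta_{s_i}\Phi_n'(U_i),\qquad \mathbb E[\xi_i^2\mid W_i,U_i]\le\frac{2\beta_{s_i}}{1+\delta}.$$
*Then $1/n$ is an overflow bound for all $n$ beyond a threshold that depends only on $\delta$ and $(b_n)$.*

The second-moment condition holds automatically when $\beta_s=\delta=1$.

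For the converse, associate with a schedule $\pi$ the functions
$$\Phi_s^\pi(u)=\mathbb E_s\big[c\,\{u\pi-(\pi+u-1)_+\}\big],\qquad \Phi_s^{\pi,w}(u)=\max_{t\in[0,1],\ |t-u|\le1/w}\Phi_s^\pi(t).$$
The expression in braces is nonnegative and is largest at $u=1-\pi$. Hence
$$0\le\Phi_s^\pi\le\mathbb E_s[c\pi(1-\pi)]\le\nu_s(\pi_s).\tag{5}$$

**Proposition 3 (Necessary reserve).** *Suppose that some feasible rule is time-neutral with schedule $\pi$. Then, for every $s$, every $w\ge1$ and every $\varepsilon\ge n_s^{-1/2}$,*
$$R(\pi)\ \ge\ \frac{v_se^{-2/w}}{2}\int_0^1\frac{(1-u)\,du}{\Phi_s^{\pi,w}(u)+\nu_s(\pi_s)/w+\varepsilon}-\sqrt{\frac w\varepsilon}.\tag{6}$$

This inequality holds at every $n$. It applies even if the rule is told the arrival order in advance.

## 4 The Price of Neutrality

We now minimize (1) using the two reserve bounds. Proofs are in Appendix C.

### 4.1 The cube-root law

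When $\alpha=1$, the misallocation caused by a profile is asymptotically proportional to $\int\Phi'^2$. The following inequality gives the best trade-off between this quantity and the reserve. It restates the classical eigenvalue bound for the Airy operator.

**Lemma 3 (The optimal profile).** *Every profile satisfies*
$$\mathcal R(\Phi)^2\int_0^1\Phi'(u)^2\,du\ge\frac{16\zeta^3}{27}.$$
*Let $F$ be the distribution function on $[0,\infty)$ with density proportional to $\operatorname{Ai}(x-\zeta)^2$. Then $\Phi_{\rm Ai}=F'\circ F^{-1}$ is a profile, and its positive multiples attain equality.*

**Theorem 1 (Price of time neutrality).** *Under Assumptions 1 and 2 with $\alpha=1$,*
$$V^{\rm exp}-V^{\rm TN}\ \sim\ V^{\rm cap}-V^{\rm TN}\ \sim\ \zeta\left(\frac{\lambda^2}{2}\sum_s\frac{n_sv_s^2}{f_s}\right)^{1/3}.$$
*Graded magicians with menus of cutoff policies attain this loss. Along any sequence of feasible time-neutral rules that attains it, unspent budget accounts for two thirds of the loss in the limit.*

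Each environment contributes to the constant because any of them may arrive last. A single profile is asymptotically optimal for all of them, so knowing the order would not reduce the leading term.

**Example 1 (Uniform effects).** Take one environment, unit costs, $\tau(X)$ uniform on $[0,1]$, and $k=n/2$. Then $\lambda=1/2$, $v=1/4$ and $f=1$. The price is asymptotic to $\zeta(n/128)^{1/3}\approx0.46\,n^{1/3}$. About $0.62\,n^{1/3}$ slots remain empty on average.

### 4.2 The three prices

**Theorem 2 (Decomposition).** *Under Assumptions 1 and 2, for every $\alpha>0$:*

*(i) (Exact budget.) $V^{\rm exp}-V^{\rm cap}=O\big(\log n+n^{(\alpha-1)/(2\alpha)}\big)$.*

*(ii) (Time neutrality.) $V^{\rm cap}-V^{\rm TN}=\Theta\big(n^{\alpha/(2\alpha+1)}\big)$.*

*(iii) (A common probability.) $V^{\rm TN}-V^{\rm AN}=\Theta(\sqrt n)$.*

Each term is of strictly smaller order than the next. Under our assumptions, this answers the question left by Ikegami's Proposition 1. His rate cannot be improved by any arrival-neutral rule. Almost all of the loss comes from equalizing probabilities across *different* eligible applicants, and removing the effect of arrival time costs a vanishing fraction of it.

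A larger $\alpha$ is known to make policy learning easier (Kitagawa and Tetenov, 2018). Part (ii) shows that it makes neutrality more expensive. The program steers its spending through the applicants near the cutoff, and a larger $\alpha$ means there are fewer of them.

## 5 Several Budgets

Now let $c_s(x)\in[0,1]^d$ and $k=n\kappa\in\mathbb R^d_{+}$, with $d$ fixed. A feasible rule must respect all $d$ budgets on every realization. For $\theta\in\mathbb R^d$, let $M_s(\theta)=\mathbb E_s[c\,\mathbf 1\{\tau>\theta\cdot c\}]$.

**Assumption 3 (Regular prices).** There is a nonzero $\lambda\in\mathbb R_+^d$ such that $\sum_s\rho_sM_s(\lambda)\le\kappa$, with equality in each coordinate $j$ for which $\lambda_j>0$. Each $M_s$ is continuously differentiable near $\lambda$ and has a negative definite Jacobian at $\lambda$.

**Theorem 3 (Several budgets).** *Under Assumptions 1 and 3,*
$$V^{\rm exp}-V^{\rm cap}=O(\log n),\qquad V^{\rm cap}-V^{\rm TN}=\Theta(n^{1/3}).$$

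Each budget has its own rank, and the joint law of the ranks changes over time. We therefore use a menu that is additive in the ranks. Time neutrality then depends only on their marginal laws, which are uniform. The proof is in Appendix D.

## 6 Estimated Treatment Effects

Return to one budget, and suppose that costs are bounded away from zero. The planner has bounded estimates $\hat\tau_s$, computed from data independent of the deployment. She need not know their error $\hat\epsilon=\max_s\|\hat\tau_s-\tau_s\|_\infty$.

She first finds a schedule $\hat h$ that maximizes $\sum_s\rho_s\mathbb E_s[\hat\tau h]$ subject to $\sum_s\rho_s\mathbb E_s[ch]=\kappa$. Let $\hat m_s=\mathbb E_s[c\hat h]$. In (4), she uses
$$b=n^{1/(p+1)},\qquad \Phi(u)\propto u^{1-1/(2p)}-u .\tag{7}$$
Her menu policy $a_s^u$ maximizes $\mathbb E_s[\hat\tau a]$ subject to
$$\mathbb E_s[ca]=\hat m_s-R_n/n-\Phi_n'(u).\tag{8}$$
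She runs the graded magician with $\eta=1/n$. If some value in (8) lies outside $[0,\mathbb E_sc]$, she treats nobody.

**Theorem 4 (Learning).** *Under Assumptions 1 and 2, there are constants $n_0$ and $C$ such that the following holds for all $n\ge n_0$ and every training sample. Conditional on the sample, this rule is feasible and exactly time-neutral, and*
$$V^{\rm exp}-V\le C\big(n^{\alpha/(2\alpha+1)}+n\hat\epsilon^{\,1+\alpha}\big).$$

The first term is unavoidable by Theorem 2. The second is the usual plug-in rate under a margin condition (Audibert and Tsybakov, 2007).

For example, suppose that $\alpha=1$ and that $N$ observations give $\mathbb E\hat\epsilon^2=O(1/N)$. The expected loss per applicant is then $O(n^{-2/3}+N^{-1})$. Every arrival-neutral rule loses $\Omega(n^{-1/2})$ per applicant even when effects are known. The proof is in Appendix E.

## 7 Conclusion

Under an exact budget, some applicants must face an uncertain cutoff. Time neutrality requires everyone in an environment to face the same uncertainty. When gains have a positive density at the cutoff, the cheapest way to arrange this costs a known multiple of $n^{1/3}$, and the graded magician attains that cost.

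The analysis assumes known counts and covariate distributions, and an arrival order that does not react to the program's decisions. We identify the sharp constant for one budget with $\alpha=1$. For other margins and for several budgets, we determine only the rate.

## A Proofs for Section 2

*Proof of Lemma 1.* For every policy $a$,
$$\mathbb E_s[\tau(h^*-a)]=\ell_s(a)+\lambda\,(m_s-\mathbb E_s[ca]).\tag{A.1}$$
Fix a rule and an order. Apply (A.1) to $a(x)=\mathbb P(A_i=1\mid X_i=x)$ and sum over $i$, using $\sum_sn_sm_s=k$. The sum is nonnegative whenever expected spending is at most $k$, and it is zero for $h^*$. This identifies $V^{\rm exp}$. For a time-neutral rule, the sum is (1). ∎

For $y\in[0,\mathbb E_sc]$, let $a_{s,y}$ be the *cutoff policy* with expected cost $y$. Among applicants with $c>0$, it treats those with the highest $\tau/c$ and randomizes at a tie. Where $c=0$, it agrees with $h^*_s$. By the Neyman–Pearson lemma and (A.1), it minimizes $\ell_s$ among policies with expected cost $y$. Define $g_s(z)=\ell_s(a_{s,m_s+z})$.

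**Lemma A.1.** *We have $\nu_s(a_{s,m_s+z})=|z|$ and*
$$g_s(z)\sim\frac{\alpha}{\alpha+1}f_s^{-1/\alpha}|z|^p\qquad\text{as }z\to0 .$$
*On its whole domain, $C^{-1}|z|^p\le g_s(z)\le C|z|^p$. Every policy satisfies $\nu_s(a)\le C\ell_s(a)^{1/p}$.*

*Proof.* Cutoff policies increase with $y$, and $a_{s,m_s}=h_s^*$ almost surely. This gives the first claim.

Writing $|\tau/c-\lambda|=\int_0^\infty\mathbf 1\{|\tau/c-\lambda|>t\}\,dt$ gives
$$g_s(z)=\int_0^\infty\big(|z|-|M_s(\lambda-t\operatorname{sgn}z)-m_s|\big)_+\,dt .$$
Since $M_s$ is monotone, Assumption 2 makes this asymptotic to $\int_0^\infty(|z|-f_st^\alpha)_+\,dt$, which is the stated expression. The global bounds follow because $g_s$ is bounded and is nondecreasing in $|z|$ on each side of zero.

Finally, let $\nu_\pm=\mathbb E_s[c(a-h^*)_\pm]$, so that $\nu_s(a)=\nu_++\nu_-$. Then
$$\ell_s(a)=\ell_s(a\vee h^*)+\ell_s(a\wedge h^*)\ge g_s(\nu_+)+g_s(-\nu_-),$$
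which gives the last claim. ∎

## B Proofs for Section 3

### B.1 Implementation

*Proof of Lemma 2.* The coin's denominator is at least $(\tilde\pi_{s_i}(x)-\eta)_+$, and it depends on the order only through $s_1,\dots,s_i$. The rule is therefore well defined and online, with schedule $(\tilde\pi-\eta)_+$.

Actual spending before position $i$ is at most $W_i$. Treatment requires $W_i\le k-1$ and costs at most one, so the rule is feasible. Passing from $\tilde\pi$ to $(\tilde\pi-\eta)_+$ changes welfare by at most $n\eta$. Since $\ell_s$ is affine, (3) follows from (1). ∎

*Proof of Proposition 1.* If the condition holds, the provisional decisions deliver $\pi$. A stop at $k$ treatments then binds with probability zero.

For the converse we adapt Ikegami's Proposition B.1. Take a feasible time-neutral rule with schedule $\pi$ and fix an order. Let $N_i$ be the number treated before position $i$. For integers $j$, put $\psi_i(j)=\mathbb E(N_i-j)_+$, so that $\mathbb P(N_i\ge j)=\psi_i(j-1)-\psi_i(j)$. Since $N_i$ is independent of $X_i$,
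$$\psi_{i+1}(j)=\psi_i(j)+\mathbb P(A_i=1,N_i\ge j)\ \ge\ \psi_i(j)+\mathbb E_{s_i}\big(\pi-1+\psi_i(j-1)-\psi_i(j)\big)_+ .$$
The reference process satisfies this relation with equality, by (2) and the identity
$$\int_0^t\mathbf 1\{\pi>1-u\}\,du=(\pi+t-1)_+.\tag{B.1}$$
The right side of the relation is nondecreasing in both $\psi_i(j-1)$ and $\psi_i(j)$. Induction on $i$ gives $\mathbb E(W_i-j)_+\le\psi_i(j)$ for all $i$ and $j$. In particular, $\mathbb E(W_{n+1}-k)_+=0$. ∎

### B.2 Smoothed stop-loss functions and barriers

With unequal costs, stop-loss functions no longer obey a closed recursion. We smooth them and use a maximum principle.

**Smoothing.** Fix $w\ge1$ and let $\varphi(x)=w\log(1+e^{x/w})\ge x_+$. Then $\varphi'$ is a logistic distribution function, and
$$\varphi''=\frac{\varphi'(1-\varphi')}{w}\le\frac1{4w},\qquad|\varphi'''|\le\frac{\varphi''}{w}.$$
Thus $\varphi''$ changes by a factor of at most $e^{1/w}$ over a unit interval.

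Let $D_1=0$ and $D_{i+1}=D_i+\xi_i$, where $|\xi_i|\le1$ and $\mathbb E\xi_i=0$. Define
$$\Psi_i(y)=\mathbb E\varphi(D_i-y),\qquad T_i=-\Psi_i'\in(0,1),\qquad q_i=\Psi_i''.$$
Because $D_i$ is bounded and has mean zero, $\Psi_i(y)-(-y)_+$ is nonnegative and tends to zero as $|y|\to\infty$. At every $y$,
$$e^{-1/w}q_{i+1}\le q_i\le e^{1/w}q_{i+1},\qquad|T_{i+1}-T_i|\le\min\{1/w,\ e^{1/w}q_{i+1}\}.\tag{B.2}$$
By Taylor's theorem, for some $\chi\in[e^{-1/w},e^{1/w}]$,
$$\Psi_{i+1}(y)-\Psi_i(y)=\mathbb E[\varphi'(D_i-y)\,\xi_i]+\frac\chi2\,\mathbb E[\varphi''(D_i-y)\,\xi_i^2].\tag{B.3}$$

**Barriers.** Let $G$ be continuous and positive on $(0,1)$, with $\int_0^1t(1-t)/G(t)\,dt<\infty$. Define
$$Q(u)=\int_u^1\frac{1-t}{G(t)}\,dt-\int_0^u\frac{t}{G(t)}\,dt,\qquad H(y)=\int_0^1(Q(u)-y)_+\,du .$$
Then $Q'=-1/G$ and $\int_0^1Q=0$. So $H$ is the stop-loss function of a mean-zero variable. It follows that $H(y)-(-y)_+$ is nonnegative, is largest at $y=0$, and tends to zero as $|y|\to\infty$. Direct calculation gives
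$$H(Q(u))=\int_0^u\frac t{G(t)}\,dt,\qquad H'(Q(u))=-u,\qquad H''(Q(u))=G(u).\tag{B.4}$$

### B.3 The sufficient reserve

*Proof of Proposition 2.* Fix an order and let $D_i=W_i-\sum_{j<i}y_{s_j}$. Its increments have mean zero because $\int_0^1\Phi_n'=0$. Put $L=b^{-1/2}$ and $w=b^{1/4}$. Take $n\ge4$ large enough that
$$e^{2/w}\Big(\frac1{1+\delta}+3wL\Big)\le1.\tag{B.5}$$

*Step 1: a one-step inequality.* Let $\Lambda$ and $\Lambda'$ be independent of each other and of the process, each with distribution function $\varphi'$. Write $t(x)=\mathbb P(D_i>x)$. By (2),
$$\mathbb E[\varphi'(D_i-y)\Phi_n'(U_i)]=\mathbb E[\mathbf 1\{D_i>y+\Lambda\}\Phi_n'(U_i)]=\mathbb E\,\Phi_n(t(y+\Lambda)).$$
We also have $\mathbb E\,t(y+\Lambda)=T_i(y)$. Therefore
$$\begin{aligned}\mathbb E|t(y+\Lambda)-T_i(y)|&\le\mathbb E\big|\mathbf 1\{D_i>y+\Lambda\}-\mathbf 1\{D_i>y+\Lambda'\}\big|\\&=2\,\mathbb E\big[\varphi'(D_i-y)\{1-\varphi'(D_i-y)\}\big]=2wq_i(y).\end{aligned}$$
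Since $\Phi_n$ is $L$-Lipschitz, these facts and (B.2) give
$$\mathbb E[\varphi'(D_i-y)\Phi_n'(U_i)]\ge\Phi_n(T_i)-2wLq_i\ge\Phi_n(T_{i+1})-3wLe^{1/w}q_{i+1}.$$
Insert this and the two moment conditions in (B.3). Then (B.2) and (B.5) yield
$$\Psi_{i+1}-\Psi_i\le\beta_{s_i}\{q_{i+1}-\Phi_n(T_{i+1})\}.\tag{B.6}$$

*Step 2: comparison.* Let $H$ be the barrier for $G=\Phi_n$. Concavity gives the required integrability. The bound $\Phi_n(u)\le2Lu(1-u)$ shows that $Q$ maps $(0,1)$ onto $\mathbb R$.

We claim that $\Psi_i\le H$ for all $i$. Otherwise, take the first $i$ at which this fails. The difference $\Psi_i-H$ vanishes at infinity, so it has a positive maximum at some $y$. At that point $T_i=-H'$, and $q_i\le H''=\Phi_n(T_i)$ by (B.4).

If $i>1$, then (B.6) gives $\Psi_{i-1}(y)\ge\Psi_i(y)>H(y)$, which contradicts the choice of $i$. If $i=1$, then $2wL<1$ gives
$$q_1=T_1(1-T_1)/w>2LT_1(1-T_1)\ge\Phi_n(T_1),$$
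which is again a contradiction.

*Step 3: the tail.* Take $u=n^{-2}$. By (4) and $\mathcal R(\Phi)=1$,
$$Q(u)\le\int_u^1\frac{1-t}{\Phi_n(t)}\,dt\le b+\sqrt b\,(2\log n+1)=R_n-2 .$$
The normalization also implies $\max\Phi\ge1/2$. By concavity, $\Phi(t)\ge t/2$ for $t\le1/2$. Hence $H(Q(u))\le2bu\le1/n$ by (B.4).

Finally, $W_i>k-1$ implies $D_i>R_n-1\ge Q(u)+1$. Therefore
$$\mathbb P(W_i>k-1)\le\mathbb E(D_i-Q(u))_+\le\Psi_i(Q(u))\le H(Q(u))\le1/n .\qquad∎$$

### B.4 The necessary reserve

*Proof of Proposition 3.* Choose an order in which environment $s$ occupies the last $n_s$ positions. Let $D_i$ be actual spending before position $i$ minus its expectation. Feasibility gives $D_{n+1}\le R:=R(\pi)$ and $R\ge0$. Write
$$\nu=\nu_s(\pi_s),\qquad\bar m=\mathbb E_s[c\pi],\qquad\beta=\frac{v_se^{-2/w}}2\le\frac18,\qquad G=\frac{\Phi_s^{\pi,w}+\nu/w+\varepsilon}{\beta}.$$

*Step 1: a one-step inequality.* Fix a position $i$ in the last block, so that $\xi_i=A_ic_s(X_i)-\bar m$. The variable $D_i$ is independent of $X_i$, and $\varphi'A_i\ge\varphi'+A_i-1$. Time neutrality therefore gives
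$$\mathbb E[\varphi'(D_i-y)A_i\mid X_i=x]\ge(T_i(y)+\pi_s(x)-1)_+ .$$
Multiplying by $c_s(x)$, integrating, and using (B.2), we obtain
$$\mathbb E[\varphi'(D_i-y)\xi_i]\ge-\Phi_s^\pi(T_i)\ge-\Phi_s^{\pi,w}(T_{i+1}).$$

Next let $\xi_i^*=h_s^*(X_i)c_s(X_i)-\bar m$. This variable is independent of $D_i$ and has second moment at least $v_s$. Moreover, $\xi_i^2\ge(\xi_i^*)^2-2|\xi_i-\xi_i^*|$. Since $h^*_s$ takes only the values zero and one, $\mathbb E|\xi_i-\xi_i^*|=\nu$. Hence
$$\mathbb E[\varphi''(D_i-y)\xi_i^2]\ge v_sq_i-\frac\nu{2w}.$$
Combining these bounds with (B.2) and (B.3) gives
$$\Psi_{i+1}-\Psi_i\ge\beta\{q_{i+1}-G(T_{i+1})\}+\varepsilon.\tag{B.7}$$

*Step 2: comparison.* Let $H$ be the barrier for $G$. Since $G\ge\varepsilon/\beta$, the range of $Q$ is a bounded interval $(y_0,y_1)$ containing zero. Its upper endpoint is
$$y_1=\int_0^1\frac{1-u}{G(u)}\,du<\frac1\varepsilon\le n_s\varepsilon .$$
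Outside this interval, $H(y)=(-y)_+\le\Psi_i(y)$.

Let $\Gamma_i=\sup_y\{H(y)-\Psi_i(y)\}$. For every $i$, we have $\Gamma_i\le H(0)\le y_1<n_s\varepsilon$.

Suppose that $i$ is in the last block and $\Gamma_{i+1}>0$. The supremum is then attained in $(y_0,y_1)$. At the maximizer, $T_{i+1}=-H'$ and $q_{i+1}\ge H''=G(T_{i+1})$. By (B.7), $\Gamma_i\ge\Gamma_{i+1}+\varepsilon$.

If $\Gamma_{n+1}$ were positive, iterating backward through the block would give $\Gamma_{n-n_s+1}>n_s\varepsilon$. This is impossible, so $H\le\Psi_{n+1}$.

*Step 3: the terminal constraint.* On $(y_0,y_1)$ we have $H''\ge\varepsilon/\beta$, and $H(y_1)=H'(y_1)=0$. Since $R>y_0$ and $D_{n+1}\le R$,
$$\frac\varepsilon{2\beta}(y_1-R)_+^2\le H(R)\le\Psi_{n+1}(R)\le\varphi(0)\le w .$$
Thus $R\ge y_1-\sqrt{w/\varepsilon}$, which is (6). ∎

## C Proofs for Section 4

### C.1 The optimal profile

*Proof of Lemma 3.* We use the following classical fact (see Vallée and Soares, 2004). If $\psi\in H_0^1(0,\infty)$, $\int\psi^2=1$ and $t>0$, then
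$$\int\psi'^2+t^3\int x\psi^2\ge\zeta t^2 .\tag{C.1}$$
Equality holds when $\psi$ is proportional to $\operatorname{Ai}(tx-\zeta)$.

Let $\mu=\mathcal R(\Phi)$ and $I=\int\Phi'^2$. Both are positive, and we may assume that both are finite. Let $F$ be the inverse of $u\mapsto\int_0^udt/\Phi(t)$, extended by one if the range of this map is bounded. Then $F$ is a distribution function with density $\Phi\circ F$ and mean $\mu$.

Put $\psi=\sqrt{\Phi\circ F}$. This function is continuous and vanishes at zero. Where it is positive, it is locally Lipschitz and satisfies $\psi'=\Phi'(F)\psi/2$. Hence $\int\psi'^2=I/4$, and (C.1) reads
$$I/4+t^3\mu\ge\zeta t^2 .$$
Choosing $t=2\zeta/(3\mu)$ gives $\mu^2I\ge16\zeta^3/27$.

Now let $\psi$ be $\operatorname{Ai}(x-\zeta)$ normalized in $L^2(0,\infty)$. The Airy equation gives $(\psi\psi''-\psi'^2)'=\psi^2$, so
$$\psi\psi''-\psi'^2=-\int_x^\infty\psi^2<0 .$$
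Thus $\Phi_{\rm Ai}'(F(x))=2\psi'(x)/\psi(x)$ is decreasing, and $\Phi_{\rm Ai}$ is a profile. For this profile, the nonnegative function $I/4+t^3\mu-\zeta t^2$ vanishes at $t=1$, so its derivative also vanishes there. This gives $\mu=2\zeta/3$ and $I=4\zeta/3$, which attain equality. The product $\mu^2I$ is unchanged when $\Phi$ is multiplied by a positive constant. ∎

### C.2 The exact budget alone

*Proof of Theorem 2(i).* We use the standard re-solving rule. Choose $z_0\in(0,1/2]$ so that $2z_0\le m_s\le\mathbb E_sc-z_0$ for all $s$. Let $r_i=n-i+1$, and define
$$Z_i=\frac1{r_i}\sum_{j<i}\{A_jc_{s_j}(X_j)-m_{s_j}\}.$$
Let $\iota$ be the first position at which $|Z_i|>z_0$ or $r_i<1/z_0$. At positions $i<\iota$, use the cutoff policy with expected cost $m_{s_i}-Z_i$. From $\iota$ on, treat nobody. Before $\iota$ the remaining budget is at least $r_iz_0\ge1$, so the rule is feasible.

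For $i<\iota$, the increment $Z_{i+1}-Z_i$ equals current spending minus its conditional mean, divided by $r_{i+1}$. Hence $\bar Z_i=Z_{i\wedge\iota}$ is a mean-zero martingale with $\mathbb E|\bar Z_i|^2\le C/r_i$.

Suppose that $r_i\ge1/z_0$. Then $\{\iota\le i\}=\{|\bar Z_i|>z_0\}$, and so
$$\mathbb P(\iota\le i)\le C/r_i,\qquad\big|\mathbb E[Z_i\mathbf 1\{i<\iota\}]\big|=\big|\mathbb E[\bar Z_i\mathbf 1\{\iota\le i\}]\big|\le C/r_i .$$
By (A.1) and Lemma A.1, the expected loss at position $i$ is at most $C(r_i^{-1}+r_i^{-\min\{p,2\}/2})$. Only a bounded number of positions have $r_i<1/z_0$. Summing over $i$ proves the claim in every order, because $1-p/2=(\alpha-1)/(2\alpha)$. ∎

### C.3 The cube-root law

We first record a bound that holds for every $\alpha$. Fix $\delta>0$ and a profile with $\mathcal R(\Phi)=1$. Using (4), define
$$\beta_s=\frac{(1+2\delta)v_s}{2},\qquad y_s=m_s-\frac{R_n}n,\qquad z_s(u)=-\frac{R_n}{n}-\beta_s\Phi_n'(u),\qquad a_s^u=a_{s,m_s+z_s(u)} .$$
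Since $\sup_u|z_s(u)|\to0$, this menu is well defined for large $n$. It satisfies the drift condition of Proposition 2. Comparing provisional spending with $ch^*$ gives
$$\mathbb E[\xi_i^2\mid W_i,U_i]\le v_{s_i}+(R_n/n)^2+2|z_{s_i}(U_i)|,$$
so the second-moment condition also holds for large $n$.

The function $b\Phi_n$ is obtained from $\Phi$ by replacing at most two arcs with chords. Jensen's inequality therefore gives $\|\Phi_n'\|_p\le\|\Phi'\|_p/b$. By Proposition 2 and (3),
$$V^{\rm exp}-V^{\rm TN}\le\lambda R_n+\sum_sn_s\int_0^1g_s(z_s(u))\,du+1,\qquad\|z_s\|_p\le\frac{R_n}n+\frac{\beta_s\|\Phi'\|_p}b .\tag{C.2}$$

*Proof of Theorem 1.* Here $p=2$ and $g_s(z)\sim z^2/(2f_s)$. Put
$$K=\sum_s\frac{\rho_sv_s^2}{f_s},\qquad J(r)=\lambda r+\frac{2\zeta^3K}{27r^2}.$$
The function $J$ has a unique minimizer $r^*$ on $(0,\infty)$, and
$$J(r^*)=\tfrac32\lambda r^*=\zeta(\lambda^2K/2)^{1/3}.$$

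*Step 1: the upper bound.* In (C.2), take $b=r^*n^{1/3}$ and let $\Phi$ be the multiple of $\Phi_{\rm Ai}$ with $\mathcal R(\Phi)=1$. Then $\|\Phi'\|_2^2=16\zeta^3/27$ and $R_n/n=o(1/b)$. Hence
$$\limsup_n\,n^{-1/3}(V^{\rm exp}-V^{\rm TN})\le(1+2\delta)^2J(r^*).$$
Letting $\delta$ tend to zero sufficiently slowly gives graded magicians whose loss is at most $(1+o(1))J(r^*)n^{1/3}$.

*Step 2: a limiting profile.* Now put $b=n^{1/3}$. Take any sequence of feasible time-neutral rules, with schedules $\pi^n$ and losses $\Delta_n=O(b)$. By (1), $0\le R(\pi^n)=O(b)$ and $\ell_s(\pi_s^n)=O(b^{-2})$. From any subsequence, extract a further one along which $\Delta_n/b$ converges and $R(\pi^n)/b\to r<\infty$.

Fix $s$ and define the nondecreasing function
$$z_n(u)=b\big(\mathbb E_s[c\,\mathbf 1\{\pi^n>1-u\}]-m_s\big).$$
Since $\pi_s^n=\int_0^1\mathbf 1\{\pi_s^n>1-u\}\,du$ and $\ell_s$ is affine,
$$b^2\ell_s(\pi_s^n)\ge\int_0^1b^2g_s(z_n(u)/b)\,du .$$
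By Lemma A.1, $(z_n)$ is bounded in $L^2(0,1)$. Monotone functions bounded in $L^2$ are uniformly bounded on compact subintervals of $(0,1)$. Helly's theorem thus gives a further subsequence that converges almost everywhere to a nondecreasing function $z$. The $L^2$ bound makes the convergence hold in $L^1$ as well.

Write a bar for the mean over $(0,1)$. By (B.1),
$$b\,\Phi_s^{\pi^n}(u)=\int_0^u(\bar z_n-z_n)\ \longrightarrow\ \Phi(u):=\int_0^u(\bar z-z)\qquad\text{uniformly in }u .$$
The limit is continuous and concave, and it vanishes at both endpoints. Fatou's lemma gives
$$\liminf_n\,b^2\ell_s(\pi_s^n)\ge\frac1{2f_s}\int z^2\ge\frac1{2f_s}\int\Phi'^2 .\tag{C.3}$$

*Step 3: the lower bound.* Fix $\delta>0$. Apply Proposition 3 with $w=\sqrt b$ and $\varepsilon=\delta/b$, which is permitted for large $n$. Lemma A.1 gives $b\,\nu_s(\pi^n_s)/w\to0$. We also have $\sqrt{w/\varepsilon}=o(b)$, and $b\,\Phi_s^{\pi^n,w}\to\Phi$ uniformly. Dividing (6) by $b$ and taking limits yields
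$$r\ge\frac{v_s}2\int_0^1\frac{1-u}{\Phi(u)+\delta}\,du .$$
Now let $\delta\downarrow0$. Since $r$ is finite, $\Phi$ is not identically zero. It is therefore a profile, and $r\ge v_s\mathcal R(\Phi)/2>0$. Lemma 3 and (C.3) give
$$\liminf_n\,b^2\ell_s(\pi_s^n)\ge\frac{2\zeta^3v_s^2}{27f_sr^2}.$$
Repeat the argument for each of the finitely many environments. By (1),
$$\lim_n\Delta_n/b\ge J(r)\ge J(r^*).$$

Together with Step 1, this proves the formula for $V^{\rm exp}-V^{\rm TN}$. Theorem 2(i), proved above, gives the same formula for $V^{\rm cap}-V^{\rm TN}$. If a sequence attains the bound, every subsequential limit $r$ must equal $r^*$. The last assertion follows from $\lambda r^*=\frac23J(r^*)$. ∎

### C.4 The remaining rates

*Proof of Theorem 2(ii).* Let $b=n^{1/(p+1)}=n^{\alpha/(2\alpha+1)}$. The profile in (7) has finite $\mathcal R(\Phi)$ and finite $\|\Phi'\|_p$. By (C.2) and Lemma A.1,
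$$V^{\rm exp}-V^{\rm TN}=O(b+nb^{-p})=O(b).$$

For the lower bound, it suffices to consider feasible time-neutral rules whose loss is at most $b$. By (1) and Lemma A.1, such rules have $\nu_s(\pi_s)=O(1/b)$. Apply Proposition 3 with $w=1$ and $\varepsilon=\nu_s(\pi_s)+n_s^{-1/2}=O(1/b)$. Using (5), we obtain
$$R(\pi)\ge\frac{v_se^{-2}}{12\,\varepsilon}-\varepsilon^{-1/2}=\Omega(b).$$
The loss is at least $\lambda R(\pi)$, so $V^{\rm exp}-V^{\rm TN}=\Theta(b)$. The term in part (i) is $o(b)$, and the claim follows. ∎

*Proof of Theorem 2(iii).* Since $V^{\rm exp}-V^{\rm TN}=o(\sqrt n)$, it suffices to show that $V^{\rm exp}-V^{\rm AN}=\Theta(\sqrt n)$.

*Upper bound.* Take $b=\sqrt n$ and $\Phi(u)=3(\sqrt u-u)$. Then $\mathcal R(\Phi)=1$ and $-3/b\le\Phi_n'\le b^{-1/2}$. Let $C_0=3/\min_sm_s$, and use the menu
$$a_s^u=\Big(1-\frac{C_0}{\sqrt n}-\frac{\Phi_n'(u)}{m_s}\Big)h_s^* .$$
For large $n$, these functions take values in $[0,1]$. Their reserve is $C_0\kappa\sqrt n\ge3\sqrt n\ge R_n$. Proposition 2 therefore applies with $\beta_s=\delta=1$. The resulting schedule $(1-C_0/\sqrt n-1/n)h^*$ is arrival-neutral and loses $O(\sqrt n)$.

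*Lower bound.* Suppose that, along a subsequence, feasible arrival-neutral rules with schedules $\pi=\gamma h$ lose $o(\sqrt n)$. Fix $s$. We have
$$\ell_s(\gamma h_s)\ge(1-\gamma)\,\mathbb E_s(\tau-\lambda c)_+,$$
and the last expectation is positive. By (1), $1-\gamma=o(n^{-1/2})$ and $R(\pi)=o(\sqrt n)$. Lemma A.1 gives $\nu_s(\pi_s)\to0$, and (5) gives $\Phi_s^\pi\le1-\gamma$.

Apply Proposition 3 with $\varepsilon=n_s^{-1/2}$ and $w=(v_s/8)^2\sqrt{n_s}$. This gives
$$\liminf_n\frac{R(\pi)}{\sqrt{n_s}}\ge\frac{v_s}4-\frac{v_s}8>0,$$
a contradiction. ∎

## D Proof for Section 5

*Proof of Theorem 3.* Define $h_s^*$, $m_s$ and $\ell_s$ as before, with $\lambda\cdot c$ in place of $\lambda c$. Identity (A.1) holds with an inner product. By complementary slackness, so does Lemma 1.

*Step 1: local policies.* By the inverse function theorem, for small $z\in\mathbb R^d$ there is a continuous choice of $\theta$ with $M_s(\theta)=m_s+z$ and $|\theta-\lambda|\le C|z|$. In particular, every coordinate of $m_s$ is positive. Let $a_{s,m_s+z}=\mathbf 1\{\tau_s>\theta\cdot c_s\}$. This policy maximizes $\mathbb E_s[(\tau-\theta\cdot c)a]$, so
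$$\ell_s(a_{s,m_s+z})\le(\lambda-\theta)\cdot z\le C|z|^2 .\tag{D.1}$$
The proof in Appendix C.2 now applies with $p=2$, vector-valued $Z_i$, the supremum norm, and a sufficiently small $z_0$. It gives $V^{\rm exp}-V^{\rm cap}=O(\log n)$.

*Step 2: the lower bound.* Every feasible rule also respects the single budget $\lambda\cdot k/\|\lambda\|_1$ with costs $\lambda\cdot c/\|\lambda\|_1\in[0,1]$. This one-budget problem has the same $h^*$ and the same $V^{\rm exp}$. It satisfies Assumption 2 with price $\|\lambda\|_1$, $\alpha=1$, and
$$f_s=-\lambda^\top M_s'(\lambda)\lambda/\|\lambda\|_1^2>0 .$$
Theorem 1 gives $V^{\rm exp}-V^{\rm TN}=\Omega(n^{1/3})$.

*Step 3: the upper bound.* In (4), take $b=n^{1/3}$ and the normalized Airy profile. Let $W_i^j$ be provisional spending on resource $j$, and let $U_i^j$ be its rank in its own marginal law. Provisionally treat an applicant from environment $s$ with covariates $x$ with probability
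$$\frac1d\sum_{j=1}^da_{s,\,m_s+z^j(U_i^j)}(x),\qquad z^j(u)=-\frac{R_n}n\mathbf 1-d\,\Phi_n'(u)\,\mathbf e_j ,$$
where $\mathbf e_j$ is the $j$th unit vector. Each $U_i^j$ is uniform and independent of $X_i$, so provisional decisions are time-neutral.

Given the past and all $d$ ranks, expected spending on resource $j$ is $m_{s,j}-R_n/n-\Phi_n'(U_i^j)$. The proof of Proposition 2 uses only bounded increments, property (2), and the stated conditions. It therefore applies to each coordinate with $\beta_s=\delta=1$. By a union bound, the probability that $W_i^j>k_j-1$ for some $j$ is at most $d/n$.

Use Definition 2 with $\eta=d/n$, reading $W_i\le k-1$ coordinatewise. As in Lemma 2, the rule is feasible and time-neutral. By (D.1), its loss is at most
$$\|\lambda\|_1R_n+Cn\{(R_n/n)^2+b^{-2}\}+d=O(n^{1/3}).$$
Subtracting the $O(\log n)$ term of Step 1 completes the proof. ∎

## E Proof for Section 6

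*Proof of Theorem 4.* Condition on the training sample. Treating nobody is feasible and time-neutral. Otherwise, the menu satisfies Proposition 2 with $y_s=\hat m_s-R_n/n$ and $\beta_s=\delta=1$. The threshold for $n$ in that proposition does not depend on the data. Lemma 2 then gives feasibility and time neutrality.

Let $\hat a$ maximize $\mathbb E_s[\hat\tau a]$ among policies with expected cost $y$, and let $a=a_{s,y}$. Costs are bounded away from zero, and $\ell_s(a)\le\ell_s(\hat a)$. By (A.1) and Lemma A.1,
$$\ell_s(\hat a)-\ell_s(a)\le\mathbb E_s[(\tau-\hat\tau)(a-\hat a)]\le C\hat\epsilon\,\{\nu_s(a)+\nu_s(\hat a)\}\le C\hat\epsilon\,\ell_s(\hat a)^{1/p}.$$
The exponent conjugate to $p$ is $1+\alpha$. Young's inequality therefore gives
$$\ell_s(\hat a)\le2g_s(y-m_s)+C\hat\epsilon^{\,1+\alpha}.\tag{E.1}$$

The schedules $\hat h$ and $h^*$ have the same total expected cost. The same comparison shows that $B=\sum_s\rho_s\ell_s(\hat h_s)$ satisfies $B\le C\hat\epsilon B^{1/p}$. Hence
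$$|\hat m_s-m_s|^p\le\nu_s(\hat h_s)^p\le CB\le C\hat\epsilon^{\,1+\alpha}.\tag{E.2}$$

If the graded magician is run, substitute (8), (E.1) and (E.2) in (3). Lemma A.1 and the bound $\|\Phi_n'\|_p\le\|\Phi'\|_p/b$ give
$$V^{\rm exp}-V\le\lambda R_n+Cn\{(R_n/n)^p+b^{-p}+\hat\epsilon^{\,1+\alpha}\}+1\le C\,(b+n\hat\epsilon^{\,1+\alpha}).$$

Otherwise, some value in (8) is out of range. Since $0<m_s<\mathbb E_sc$, for large $n$ this forces some $|\hat m_s-m_s|$ to exceed a positive constant. By (E.2), $\hat\epsilon$ then exceeds a positive constant. Treating nobody loses at most $n$, so the bound holds in this case too. ∎
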